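# How Many Bits Does Chain-of-Thought Gradient Descent Need? A Sharp Threshold for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a step-by-step simulator, such as a Chain-of-Thought (CoT) transformer, must compute to follow $L$ steps of gradient descent on a ReLU network. We consider bias-free fully connected networks with squared loss, Gaussian initialization and worst-case data, for as long as the run stays bounded. If learning rate times sharpness stays at most $1-\gamma$, then $\tilde O(N^2L)$ bits suffice with high probability at depth $N$. The dependence on the width and on $1/\gamma$ is logarithmic. The threshold $1$ is sharp. If the product may reach $1+\theta$, for any fixed $\theta>0$, a network with three weights needs $2^{\Omega(L)}$ bits with constant probability. In the same regime, predicting one bit of a trained one-neuron network with constant advantage is PosSLP-hard. Drawing a constant learning rate at random does not help: the worst-case precision is then $2^{\Theta(L)}$ bits. In contrast, if the learning rate is perturbed independently at every step, $\tilde O(N^2L)$ bits suffice to follow the perturbed run at any sharpness.

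## 1 Introduction

We show that the precision needed to simulate ReLU training jumps from linear to exponential in the number of steps, and we locate the jump.

Chen et al. (2026) construct one transformer block that performs backpropagation through CoT. Each operation is approximate, and the guarantee excludes a small region where some pre-activation is near zero. To chain $L$ updates, their Proposition 4.4 assumes that the update is Lipschitz. For ReLU networks the update is not even continuous: it jumps when a gate switches. A guarantee for many steps therefore has to answer a question about training itself. *How close does gradient descent come to a ReLU kink?*

The question arises for any finite-precision implementation. The known answer is qualitative. For almost every learning rate and initialization, the iterates never hit a point of nondifferentiability (Bolte & Pauwels, 2020; Bianchi et al., 2022). This gives no bound on precision. Exact rational arithmetic gives no efficient algorithm either. It handles one ReLU step in polynomial time (Doron-Arad & Mossel, 2026), but each further step can multiply the bit length.

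We find that the qualitative answer has no polynomial counterpart. There is a fixed dataset on which, at *every* constant learning rate, a Gaussian initialization approaches a kink doubly exponentially fast with constant probability. Fresh randomness at each step removes the effect.

**Contributions.** All results concern the setting of Section 2: squared loss, no biases, Gaussian initialization and bounded runs.

- **Linear Precision without a Lipschitz Assumption.** $\tilde O(N^2L)$ bits suffice if learning rate times sharpness is at most $1-\gamma$ (Theorem 3.1). They suffice at any sharpness if each step has an independently perturbed learning rate or example (Theorem 3.2).
- **A Sharp Threshold.** If the product may reach $1+\theta$, then $2^{\Omega(L)}$ bits can be necessary (Theorem 4.1). No polynomial-time algorithm predicts the outcome unless PosSLP is in BPP (Theorem 4.2).
- **Generic Learning Rates Do Not Help.** For a constant learning rate drawn once from an interval, the worst-case precision is $2^{\Theta(L)}$ bits. Prediction with a small constant error probability remains PosSLP-hard (Proposition 3.1, Theorems 4.1 and 4.2).

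**Related Work and Organization.** Appendix B discusses earlier work and the sources of our techniques. Section 2 fixes the model. Sections 3 and 4 give the upper and lower bounds. Appendix C contains the proofs.

## 2 Preliminaries and Problem Setup

**$N$-Layer ReLU Training.** All widths are at most $d\ge2$. The vector $w\in\mathbb R^P$ collects the weights $W_1,\dots,W_N$.

**Definition 2.1** (Training Run). *Let $\sigma(z)=\max(z,0)$ and $o_0=x$. The forward and backward passes on an example $(x,y)$ are*
$$z_i=W_io_{i-1},\qquad o_i=\sigma(z_i),\qquad g_i=\mathbf 1[z_i>0],$$
$$\delta_N=(o_N-y)\odot g_N,\qquad \delta_i=(W_{i+1}^\top\delta_{i+1})\odot g_i .$$
*The last layer may instead be linear, with $o_N=z_N$ and $g_N=1$. Step $l\in[L]$ has a learning rate $\eta_l>0$ and a batch of at most $n$ examples. It obtains $w_l$ from $w_{l-1}$ by subtracting from each $W_i$ the batch average of $\eta_l\delta_io_{i-1}^\top$.*

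The entries of $w_0$ are independent Gaussians with arbitrary means and standard deviations at least $s\in(0,1]$. The batches and learning rates do not depend on $w_0$.

The *pattern* $A$ of a step lists all its gates. With the pattern frozen, the batch average of $\frac12\|o_N-y\|_2^2$ is a polynomial $\ell_l^A(w)$. The step is then $\Phi_l^A(w)=w-\eta_l\nabla\ell_l^A(w)$.

**Definition 2.2** (Sharpness, Gap, Boundedness). *Let $A$ be the pattern at $w_{l-1}$ and let $H=\nabla^2\ell^A_l(w_{l-1})$. The* sharpness *of step $l$ is $\lambda_{\max}(H)$. Its* gap *is $\min_k|1-\eta_l\lambda_k(H)|$. For $B\ge2$, the step is* $B$-bounded *if $\|w_{l-1}\|_\infty\le B$, $\eta_l\le B$, and its examples satisfy $1/B\le\|x\|_\infty\le B$ and $\|y\|_\infty\le B$.*

**Simulators.** The next definition abstracts the guarantee that the blocks of Chen et al. (2026) are designed to give. It also covers fixed-point arithmetic.

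**Definition 2.3** ($\varepsilon$-Simulator). *An $\varepsilon$-simulator starts within $\varepsilon$ of $w_0$ in each entry and runs Definition 2.1 on its own values. It computes each $z_i$, $o_i$, $\delta_i$ and updated $W_i$ with an arbitrary entrywise error of at most $\varepsilon$. A gate is set by the sign of its computed pre-activation when that exceeds $\varepsilon$ in magnitude. Otherwise the gate is any number in $[0,1]$. We write $\hat w_l$ for the simulator's weights and call $\log_2(1/\varepsilon)$ its number of* bits.

**PosSLP.** A straight-line program starts from $A_0=1$ and forms each $A_t$ as a sum, difference or product of two earlier values. PosSLP asks whether the last value is positive. It captures the Boolean power of polynomial-time exact real arithmetic, and no polynomial-time algorithm for it is known (Allender et al., 2009).

**Notations.** The failure probability is $\beta\in(0,1)$, and $\Lambda:=ndBL/(s\beta)$. The letter $C$ denotes a large absolute constant. Algorithms access $w_0$ and the learning rates by requesting binary digits.

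## 3 Linear Precision for Small or Perturbed Learning Rates

We say that precision $\varepsilon$ *tracks step $l$* if every $\varepsilon$-simulator has $\|\hat w_l-w_l\|_\infty\le\sqrt\varepsilon$.

**Theorem 3.1** (Linear Precision under a Gap). *Fix any batches, learning rates and $\gamma\in(0,1]$. Suppose that*
$$\log(1/\varepsilon)\ge CN^2L\log(\Lambda/\gamma).$$
*With probability at least $1-\beta$, precision $\varepsilon$ tracks every step $l$ such that steps $1,\dots,l$ are $B$-bounded and have gap at least $\gamma$. The gap condition holds, in particular, when learning rate times sharpness is at most $1-\gamma$.*

*Proof Sketch.* We follow the density of the iterate. A step cuts it along the kinks and moves each piece by a map with a bounded inverse Jacobian. Its variation therefore grows at most exponentially in $L$. A density of bounded variation puts little mass near a kink. Appendix C.2 gives the proof. $\square$

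An independent perturbation at each step supplies the gap.

**Theorem 3.2** (Linear Precision at Any Sharpness). *Let $\tau\in(0,1]$, and assume one of the following.*

*(a) The batches are fixed, the $\eta_l$ are independent, and each $\log\eta_l$ has density at most $1/\tau$.*

*(b) The learning rates are fixed. Each batch is a single example, obtained from a fixed vector $(\bar x_l,\bar y_l)$ with entries in $[-B,B]$ by adding independent $\mathcal N(0,\tau^2I)$ noise.*

*Suppose that $\log(1/\varepsilon)\ge CN^2L\log(\Lambda/\tau)$. With probability at least $1-\beta$, precision $\varepsilon$ tracks every step $l$ such that steps $1,\dots,l$ are $B$-bounded.*

*Proof.* See Appendix C.3. $\square$

**Remark 3.1** (Polynomial Time). In both theorems, fixed-point arithmetic reproduces the real-number run in time polynomial in $N,d,n,L$ and the logarithms of the other parameters. The gap or perturbation may thus be exponentially small.

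**Remark 3.2** (Linear Growth Is Necessary). Train $\sigma(wx)$ on $L-1$ copies of $(1,0)$ and then on $(1,1)$, with all $\eta_l\in[1/4,1/2]$. If $w_0\in(0,1)$, then $0<w_{L-1}\le(3/4)^{L-1}$. A simulator with $\varepsilon\ge(3/4)^{L-1}$ may close the last gate and make a constant error. So Theorems 3.1 and 3.2(a) are optimal in $L$ up to a logarithm.

When the learning rate is drawn only once, the method gives a much weaker bound.

**Proposition 3.1** (One Random Learning Rate). *Fix the batches. Let all steps share one $\eta$, uniform on a subinterval of $(0,B]$ of length at least $\tau\in(0,1]$. The conclusion of Theorem 3.2 holds if $\log(1/\varepsilon)\ge CN^22^L\log(\Lambda/\tau)$.*

*Proof.* See Appendix C.4. $\square$

The next section shows that exponential growth is unavoidable here.

## 4 Exponential Precision and Hardness at a Constant Learning Rate

Our lower bounds use one hidden neuron and a linear output:
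$$f(x)=v\,\sigma(\langle u,x\rangle),\qquad u=(u_0,u_1,\dots,u_D).$$
All weights are trained and start as independent standard Gaussians. Batches have size one, and the learning rate is a constant $\eta$. We write $\pm(x,y)$ for the example $(x,y)$ followed by $(-x,-y)$.

### 4.1 Resetting Two Weights

**Definition 4.1** (Reset Word). *A* reset word *at $p=(u^*,1)$ is a finite list of examples whose inputs are multiples of $e_0$, with the following property. At $\eta=1$, the run from $(u_0,v)=p$ meets no zero pre-activation and returns to $p$. The resulting map of $(u_0,v)$ has zero Jacobian at $p$.*

Near $p$, a reset word squares the error, as Newton's method does. It leaves $u_1,\dots,u_D$ untouched.

**Lemma 4.1** (Reset Words Exist).

*(a) The list $\pm(e_0,2),\ \pm(e_0/4,-1)$ is a reset word at $(1,1)$. Its steps from that point have sharpness at most $1$.*

*(b) There is a reset word at $(\sqrt{5/2},1)$ whose labels are all zero and whose inputs are real algebraic.*

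*Proof.* See Appendix C.5. $\square$

With zero labels, changing $\eta$ is the same as rescaling the initialization. Part (b) therefore works at every learning rate.

**Theorem 4.1** (Exponential Precision). *Let $D=1$, so the network has three weights. There are example sequences of length $L=\Theta(T)$, for $T=1,2,\dots$, drawn from one fixed finite dataset, with the following property. For every $\eta>0$ there are $c,B>0$ such that, for all large $T$, with probability at least $c$:*

1. *all steps are $B$-bounded and no pre-activation is zero;*
2. *some $\varepsilon$-simulator with $\varepsilon=2^{-2^T}/\sqrt\eta$ has $\|\hat w_L-w_L\|_\infty\ge\sqrt\eta/5$.*

*For $\eta=1$ and any $\theta>0$, the same holds with a rational dataset and with every sharpness at most $1+\theta$. The constant $c$ then depends on $\theta$.*

*Proof.* See Appendix C.6. $\square$

### 4.2 Hardness for All Algorithms

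Theorem 4.1 concerns step-by-step simulation. We next rule out shortcuts. The *prediction problem* asks, given the examples and an index $k$, whether $|u_k|>\sqrt\eta/8$ after training.

**Theorem 4.2** (Training from Random Initialization Is PosSLP-Hard).

*(a) Fix $\theta\in(0,1/4)$ and $\eta=1$. A polynomial-time map sends each straight-line program to a rational example sequence and an index $k$. Let $\varsigma$ be the initial sign of $u_0+v$. Let $\chi=1$ if the program's value is positive, and $\chi=-1$ otherwise. With probability at least $1-\theta$:*

- *every step is $\mathrm{poly}(L)$-bounded and has sharpness at most $1+\theta$;*
- *the final $|u_k|$ is within $1/100$ of $1/4$ if $\chi=\varsigma$, and within $1/100$ of $0$ otherwise.*

*Hence a polynomial-time algorithm that predicts with probability $1/2+2\theta$ on each of these sequences implies $\mathrm{PosSLP}\in\mathrm{BPP}$.*

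*(b) Let $\eta$ be uniform on $[\eta_-,\eta_+]$, for fixed rationals $0<\eta_-<\eta_+$. Allow data entries that are rational or belong to a certain fixed finite set of algebraic numbers. There is $c>0$ such that a polynomial-time algorithm that predicts with probability $1-c$ on every sequence implies $\mathrm{PosSLP}\in\mathrm{BPP}$.*

*Proof Sketch.* We use $u_1,\dots,u_D$ as registers. When $v=1$ exactly, zero-label examples perform exact linear operations on them. A register also leaves its square in $v$, and this gives multiplication. Polynomially many resets restore $v$ to exponentially many digits between instructions. One last gate turns the sign of a tiny register into a jump of constant size. Appendix C.7 gives the proof. $\square$

## 5 Discussion and Conclusion

For bounded runs from Gaussian initialization, ReLU training is efficiently computable while learning rate times sharpness stays bounded below $1$. Just above $1$, it can carry out the exact arithmetic of any straight-line program. This threshold is half the stability threshold of $2$ (Cohen et al., 2021).

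**Connecting to Practice.** Theorems 3.1 and 3.2 replace the Lipschitz assumption and the excluded region of Chen et al. (2026) by an explicit accuracy requirement. Theorem 4.2 shows that some condition on the run is needed. A uniformly constructed transformer of polynomial size, precision and CoT length runs in polynomial time. Unless PosSLP is in BPP, no such transformer simulates ReLU training on all data, even from a random initialization.

**Limitations and Future Work.** Our results concern reproducing the weights. They do not say that high precision is needed to reach a low loss. Theorem 3.2 follows the perturbed run, which may differ from the unperturbed one. The lower bounds use specially chosen data, and we do not claim that the factor $N^2$ is optimal. The case of a dataset perturbed once and then reused for many epochs remains open.

## Impact Statement

This is a mathematical study of numerical precision. We see no direct societal risk arising from it.

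# Appendix

## A Supplementary Theoretical Backgrounds

The *variation* of $p\in L^1(\mathbb R^P)$ is
$$V(p):=\sup\Big\{\int p\,\operatorname{div}\varphi\ :\ \varphi\in C_c^1(\mathbb R^P;\mathbb R^P),\ \|\varphi(w)\|_2\le1\text{ for all }w\Big\}.$$
Let $V_k(p)$ be the same supremum over fields parallel to $e_k$. Then $V$ is subadditive, and $V_k\le V\le\sum_kV_k$.

**Lemma A.1** (Slicing; Ambrosio et al., 2000, Sections 3.2 and 3.11). *$V_k(p)$ equals the integral, over all lines parallel to $e_k$, of the essential variation of $p$ on the line.*

We also use that the essential supremum of an integrable function on a line is at most half of its essential variation.

## B Related Work

**Avoiding Kinks.** Bolte & Pauwels (2020) and Bianchi et al. (2022) show that generic runs avoid nondifferentiable points. Crăciun & Ghoshdastidar (2025) show that, for almost every step size, preimages of null sets under the update are null. Bertoin et al. (2021) observe that kinks do affect floating-point training. Our results bound the distance to the kinks from both sides.

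**Complexity of Training Dynamics.** The closest hardness result is that of Doron-Arad & Mossel (2026). They show that a single gradient is hard to evaluate for polynomial activations and easy for ReLU. Theorem 4.2 shows that arithmetic hardness returns for ReLU over polynomially many steps, at constant accuracy and from random weights. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent over exponentially long runs. Bürgisser & Jindal (2024) give conditional evidence that PosSLP is not in BPP.

**Techniques.** Theorem 3.2 is a smoothed analysis in the sense of Spielman & Teng (2004). Erickson et al. (2020) use smoothing to bound the *input* precision of real algorithms, whereas we bound working precision. Tracking the variation of a density under a piecewise smooth map goes back to Lasota & Yorke (1973). Evaluating a circuit at a doubly exponentially small common scale is a standard device in PosSLP reductions (Etessami & Yannakakis, 2009).

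## C Proofs of Main Text

### C.1 Three Lemmas on Variation

Let $p\ge0$ be integrable with $V(p)<\infty$.

**Lemma C.1** (Thin Sets). *If a measurable set $S$ meets every line parallel to $e_k$ in length at most $2r$, then $\int_Sp\le rV(p)$.*

*Proof.* On each line the integral is at most $2r\sup p\le r\operatorname{Var}p$. Apply Lemma A.1. $\square$

**Lemma C.2** (Cutting). *Suppose that disjoint measurable sets $S_A$ meet every axis-parallel line in at most $M$ intervals in total. Then $\sum_AV(p\mathbf 1_{S_A})\le P(M+1)V(p)$.*

*Proof.* On a line, the variations of the pieces sum to at most $\operatorname{Var}p+2M\sup p\le(M+1)\operatorname{Var}p$. Integrate over lines and sum over the $P$ directions. $\square$

**Lemma C.3** (Transport). *Let $\Phi$ be a polynomial map. Suppose that $p$ vanishes outside a compact set on which $\|(D\Phi)^{-1}\|\le a$ and $\|\nabla\log|\det D\Phi|\|_2\le G$. Then the image of $p\,dw$ under $\Phi$ has a density $p'$ with*
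$$V(p')\le2aV(p)+aG\int p .$$

*Proof.* Near the compact set $\Phi$ is a local diffeomorphism, so $p'$ exists. Given a test field $\varphi$, put $\psi=(D\Phi)^{-1}(\varphi\circ\Phi)$. The Piola identity reads $\operatorname{div}(\psi\det D\Phi)=\det D\Phi\cdot(\operatorname{div}\varphi)\circ\Phi$. Hence
$$\int p'\operatorname{div}\varphi=\int p\,(\operatorname{div}\varphi)\circ\Phi=\int p\operatorname{div}\psi+\int p\,\langle\psi,\nabla\log|\det D\Phi|\rangle .$$
The last term is at most $aG\int p$. For the other term, multiply $\psi$ by a smooth cutoff with values in $[0,1]$. Choose it equal to $1$ near the compact set and supported where $\|(D\Phi)^{-1}\|<2a$. This does not change the integral, and it shows that the integral is at most $2aV(p)$. $\square$

### C.2 Proof of Theorem 3.1

Call a step *regular* if it is $B$-bounded and has gap at least $\gamma$. We have $P\le Nd^2$. With the pattern frozen, each output is a sum of at most $d^N$ monomials that are multilinear in the weights. So for bounded data, the derivatives of $\ell_l^A$ of order at most three are bounded by $\Lambda^{O(N)}$ on $[-B,B]^P$.

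**Step 1: Count Pieces on a Line.** Fix $l$. Let $S_A$ be the set of $w$ at which step $l$ is regular and has pattern $A$.

Vary a single weight. On an interval where all gates below layer $i$ are constant, the pre-activations of layer $i$ are affine. There are at most $nd$ of them, so they split the interval into at most $nd+1$ parts. The line thus consists of at most $(nd+1)^N$ intervals of constant pattern.

On such an interval, $J=I-\eta_l\nabla^2\ell_l^A$ is symmetric and its entries have degree at most two. The gap condition says that $J^2-\gamma^2I\succeq0$. Equivalently, the $P$ elementary symmetric functions of the eigenvalues of $J^2-\gamma^2I$ are nonnegative. Each is a polynomial of degree at most $4P$, so the condition defines at most $4P^2+1$ intervals. The cube $[-B,B]^P$ is convex. Hence Lemma C.2 applies with
$$M=(nd+1)^N(4P^2+1)=\Lambda^{O(N)}.$$

**Step 2: Bound the Variation.** Let $p_l$ be the density of $w_l$ restricted to the event that steps $1,\dots,l$ are regular. Then $V(p_0)\le P/s$. The density $p_l$ is the sum over $A$ of the images of $p_{l-1}\mathbf 1_{S_A}$ under $\Phi_l^A$.

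On the closure of $S_A$ we have $\|J^{-1}\|\le1/\gamma$. Since $\partial_k\log|\det J|=\operatorname{tr}(J^{-1}\partial_kJ)$, we may take $G=\Lambda^{O(N)}/\gamma$. Lemmas C.2 and C.3 give
$$V(p_l)\le\Lambda^{O(N)}\big(V(p_{l-1})/\gamma+1/\gamma^2\big).\tag{1}$$
Hence every $V(p_l)$ is at most some $\bar V\ge1$ with $\log\bar V=O(NL\log(\Lambda/\gamma))$.

**Step 3: Bound the Margins.** Fix an example of step $l$ and a weight $(W_i)_{jk}$. Consider the set
$$\big\{w:\ |(o_{i-1})_k|=\|o_{i-1}\|_\infty>0,\ \ |(z_i)_j|\le r\|o_{i-1}\|_\infty\big\}.$$
When $(W_i)_{jk}$ varies, $o_{i-1}$ stays fixed and $(z_i)_j$ has slope $(o_{i-1})_k$. So the set meets each such line in length at most $2r$. By Lemma C.1, its $p_{l-1}$-mass is at most $r\bar V$.

Take $r=\beta/(LnP\bar V)$ and apply a union bound. With probability at least $1-\beta$, the following holds throughout the initial run of regular steps: whenever $o_{i-1}\ne0$, every entry of $z_i$ exceeds $r\|o_{i-1}\|_\infty$ in magnitude. In particular, either $o_i=0$ or $\|o_i\|_\infty>r\|o_{i-1}\|_\infty$. Since $\|x\|_\infty\ge1/B$, every layer with nonzero input has all pre-activations of magnitude at least $\mu:=r^N/B$.

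**Step 4: Track the Run.** Let $E=\|\hat w_{l-1}-w_{l-1}\|_\infty\le1$. ReLU is $1$-Lipschitz, so all forward errors are at most $K(E+\varepsilon)$, with $K=\Lambda^{O(N)}\ge2$. Suppose that this is at most $\mu/3$. Then the simulator has the true gates in every layer whose true input is nonzero.

If some layer has zero input, let $i$ be the first layer with $o_i=0$. Its gates are zero in both runs. Replace the true gates above layer $i$ by those of the simulator. The true gradient for this example stays zero, because $\delta_j=0$ for $j\le i$ and $o_{j-1}=0$ for $j>i$.

In either case we may compare two backward passes with the same gates, all in $[0,1]$. After enlarging $K$ within $\Lambda^{O(N)}$, the new weight error is at most $K(E+\varepsilon)$.

By induction, $\|\hat w_l-w_l\|_\infty\le(2K)^l\varepsilon\le\sqrt\varepsilon$ whenever $\sqrt\varepsilon\le\min\{(2K)^{-L},\mu/3\}$. This condition holds if
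$$\log(1/\varepsilon)\ge C\big(N\log\bar V+N^2\log\Lambda+NL\log\Lambda\big).\tag{2}$$
Inserting the bound from Step 2 proves the theorem. $\square$

### C.3 Proof of Theorem 3.2

Theorem 3.1 holds for each realization of the data and learning rates. We apply it with failure probability $\beta/2$. It remains to choose $\gamma$ so that each step has gap below $\gamma$ with probability at most $\beta/(2L)$.

For $\gamma\le1/2$ and any real $\lambda$, the set $\{t:|1-e^t\lambda|<\gamma\}$ is empty or an interval of length $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$.

**(a)** The Hessian at step $l$ is independent of $\eta_l$. So the gap is below $\gamma$ with probability at most $3P\gamma/\tau$.

**(b)** Condition on $w_{l-1}$. Write the example as $\xi=\bar\xi+\tau g\in\mathbb R^k$, where $k\le2d$ and $g$ is standard Gaussian. Multiplying $\xi$ by $c>0$ preserves the pattern and multiplies the Hessian by $c^2$. On each ray $\xi=e^t\omega$, the bad values of $t$ therefore have measure at most $3P\gamma$.

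Let $\phi$ be the density of $\xi$. In polar coordinates the density is $h_\omega(t)=e^{kt}\phi(e^t\omega)$, and
$$h_\omega'/h_\omega=k-\|g\|_2^2-\langle\bar\xi,g\rangle/\tau .$$
Since $\sup h_\omega\le\int|h'_\omega|$, the bad probability is at most
$$3P\gamma\,\mathbb E\big|k-\|g\|_2^2-\langle\bar\xi,g\rangle/\tau\big|\le12PdB\gamma/\tau .$$

In both cases $\gamma=\beta\tau/(24LPdB)$ suffices. As $\log P=O(N\log\Lambda)$, recursion (1) gives $\log\bar V=O(NL\log(\Lambda/\tau))$. The claim follows from (2). $\square$

### C.4 Proof of Proposition 3.1

Repeat Appendix C.2 with the state $(w,\eta)$ and the maps $(w,\eta)\mapsto(w-\eta\nabla\ell_l^A(w),\eta)$. The initial variation is at most $\bar V_0:=P/s+2/\tau$.

Step 1 also covers lines in the $\eta$ direction, since $J$ is affine in $\eta$. The extended Jacobian has determinant $\det J$, and its inverse has norm at most $\Lambda^{O(N)}/\gamma$. So (1) still holds, and we may use a different gap $\gamma_l$ at each step.

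Given a bound $\bar V_{l-1}\ge1$ on the variation, take $\gamma_l=\beta/(6LPB\bar V_{l-1})$. For fixed $w$, the values $\eta\in(0,B]$ with gap below $\gamma_l$ have measure at most $3PB\gamma_l$. By Lemma C.1, step $l$ is the first irregular step because of its gap with probability at most $\beta/(2L)$.

Now (1) lets us take $\bar V_l=\Lambda^{O(N)}\bar V_{l-1}^2$. Hence $\log\bar V_L=O(2^LN\log(\Lambda/\tau))$. Steps 3 and 4, with failure probability $\beta/2$, finish the proof. $\square$

### C.5 Proof of Lemma 4.1

Let $\eta=1$ and $z=\langle u,x\rangle$. If $z\le0$, the step does nothing and its Hessian is zero. If $z>0$, the simultaneous update and its Hessian are
$$u\leftarrow u-(vz-y)vx,\quad v\leftarrow v-(vz-y)z,\qquad H=\begin{bmatrix}v^2xx^\top&(2vz-y)x\\(2vz-y)x^\top&z^2\end{bmatrix}.\tag{3}$$

**(a)** The example $(e_0,2)$ sends $(1,1)$ to $(2,2)$. Its Hessian in $(u_0,v)$ is the identity, so its Jacobian is zero. The example $(e_0/4,-1)$ sends $(2,2)$ to $(1,1)$, and its Hessian in $(u_0,v)$ has eigenvalues $1$ and $-1/2$. The two mirrored examples have negative pre-activations.

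**(b)** Write $u$ for $u_0$. An example $(xe_0,0)$ with $ux>0$ acts by
$$(u,v)\mapsto\big(u(1-a),\ v(1-Ra)\big),\qquad a=x^2v^2,\quad R=u^2/v^2 .$$
At each step we may choose any $a>0$ other than $1$ and $1/R$, giving $x$ the sign of $u$. For fixed $x$, the Jacobian in the coordinates $(\log|u|,\log|v|)$ is
$$\begin{bmatrix}1&\frac{2a}{a-1}\\[2pt]\frac{2Ra}{Ra-1}&1\end{bmatrix}.$$

**Step 1: Singular Steps.** For $t>0$, let $h(t)=t(1+2t)/(t+2)$, which lies in $[t/2,2t]$. If $R=h(t)$, the choice $a=1/(1+2t)$ gives the Jacobian
$$\begin{bmatrix}1&-1/t\\-t&1\end{bmatrix}.$$
Its kernel is spanned by $(1,t)$ and its image by $(1,-t)$. The new ratio is $t^3(t+2)/(1+2t)$. This equals $1$ only at $t=1$, since $t^4+2t^3-2t-1=(t-1)(t+1)^3$.

**Step 2: Three Steps with Zero Jacobian.** Start at $(\sqrt{5/2},1)$, where $R=h(2)$, and take the singular step with $t=2$. The ratio becomes $R=32/5$, and the image is spanned by $(1,-2)$.

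Next take a step with $a\in(1/R,1)$. Put $q=(1-a)/(Ra-1)$, which ranges over $(0,\infty)$. The ratio becomes $Rq^2$. The vector $(1,-2)$ is sent to $\big(\frac{1+3a}{1-a},\frac2{Ra-1}\big)$, whose slope is
$$t=\frac{2q}{1+3a}\in[q/2,2q].$$
Thus $h(t)\in[q/4,4q]$. So $Rq^2-h(t)$ is negative for small $q$ and positive for large $q$. Choose $a$ at which it vanishes.

The singular step with this $t$ is now available, and its kernel is the current image. The three Jacobians therefore multiply to zero. Moreover $t\ne1$: otherwise $Rq^2=1$, which gives $t\le2q<1$. So the resulting ratio is not $1$.

**Step 3: Return to the Start.** Suppose $R\ne1$. As $a$ runs between $1$ and $1/R$, the new ratio runs monotonically through $(0,\infty)$. So a unique such $a$, continuous in $R$, gives the ratio $5/2$. Call this the *correcting step*, and apply it once.

At ratio $5/2$ we have two ways to change the scale while keeping the ratio.

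- The step $a=4/7$ multiplies both $|u|$ and $|v|$ by $3/7$.
- A step with $a\ge2$ gives a ratio below $2/5$, which tends to $2/5$ as $a\to\infty$. Followed by the correcting step, it multiplies $|v|$ by a continuous factor $F(a)$ that tends to infinity.

Shrink until $|v|F(2)\le1$, and then choose $a$ with $|v|F(a)=1$. We are now at the starting point up to signs. Running the same values of $a$ once more restores the signs. The total Jacobian is zero by Step 2.

For a fixed length, the requirements on the inputs are polynomial equations and inequalities with algebraic coefficients. They have a real solution, so by the Tarski–Seidenberg theorem they have a real algebraic one. $\square$

### C.6 Proof of Theorem 4.1

We record two facts that are also used in Appendix C.7.

**Contraction.** Near $p$, a reset word acts as a polynomial map $\Psi$ with $\Psi(p)=p$ and $D\Psi(p)=0$. So for every small enough $r_0\le1/10$, we have $\|\Psi(w)-p\|_2\le\|w-p\|_2^2/(2r_0)$ on the disc of radius $r_0$ about $p$. On this disc,
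$$\|\Psi^T(w)-p\|_2\le\zeta:=2^{-2^T}.\tag{4}$$

**Rescaling.** The weights $\sqrt\eta\,w$ follow the run with learning rate $1$ and labels $\eta y$. Zero labels are unaffected.

Our sequence consists of $T$ copies of the word from Lemma 4.1(b), then $(e_1,0)$, then $(e_1/2,1/2)$. Consider the event that, in rescaled weights, $(u_0,v)$ starts in the disc and $u_1$ starts in $(0,r_0)$. Its probability is positive and independent of $T$. On this event the run is bounded independently of $T$.

After the resets, $|v-1|\le\zeta$. The example $(e_1,0)$ replaces $u_1$ by $u_1(1-v^2)$, which has magnitude at most $\zeta$. For large $T$, it leaves $v\in[0.98,1.01]$.

The new $u_1$ is almost surely nonzero. Indeed, each active reset step has a Jacobian determinant with leading term $-3x^4u_0^2v^2$. So preimages of null sets are null, and $v^2\ne1$ almost surely.

Return to the original scale. The last pre-activation has magnitude at most $\zeta/\sqrt\eta=\varepsilon$. An otherwise exact simulator may therefore give the last gate the wrong value. This changes $u_1$ by $\frac\eta2|v|\,|v\sigma(z)-\frac12|$, which is at least $\sqrt\eta/5$ for large $T$.

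For the final claim, use the word from Lemma 4.1(a). By continuity and (3), every sharpness is at most $1+\theta$ when $r_0$ is small and $T$ is large. $\square$

### C.7 Proof of Theorem 4.2

Let the program have values $A_0,\dots,A_\nu$. We replace its output $A$ by $2A-1$, so that $A_\nu$ is a nonzero integer with sign $\chi$. Let $m=m_0\nu$, for a large integer constant $m_0$.

Fix either reset word, at $p=(u^*,1)$, together with its radius $r_0$. In Steps 1–3 we take $\eta=1$ and assume that initially
$$\|(u_0,v)-p\|_2\le r_0,\qquad |u_k|\le\sqrt m\quad\text{for all }k\ge1.\tag{5}$$
We call $u_1,\dots,u_D$ *registers*.

**Step 1: An Ideal Machine.** Write $[x]$ for the pair $\pm(x,0)$. Suppose $\|x\|_2\le1$ and $|v|\le1$. An active step multiplies $z=\langle u,x\rangle$ by $1-v^2\|x\|_2^2\ge0$. So if $z\ne0$, exactly one example of the pair is active, in either order. In all cases the pair acts by
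$$u\leftarrow u-v^2zx,\qquad v\leftarrow v(1-z^2).$$

The ideal machine sets $(u_0,v)=p$ before each instruction. It has four instructions.

- **Damp** is $[e_k/m]$. It multiplies $u_k$ by $1-m^{-2}$.
- **Clear** is $[e_k]$. It sets $u_k=0$.
- **Sum** is $\big[\frac1m\big(\sum_{i\in I}\pm e_i-\sum_{k\in I'}e_k\big)\big]$. Here $I$ and $I'$ are disjoint, $|I|+|I'|\le m^2$, and the registers in $I'$ are zero. It writes $m^{-2}\sum_{i\in I}\pm u_i$ into each register of $I'$. The registers in $I$ are not used again.
- **Mul** is $[e_i]$ followed directly by $[e_k]$, where $i\ne k$ and $|u_i|\le1$. The first pair sets $v=1-u_i^2$. The second multiplies $u_k$ by $1-v^2=\pi(u_i)$. Here $\pi(a)=2a^2-a^4$, and $u_i$ denotes the value before the instruction.

Two rounds of Sum evaluate any list of integer linear forms in the registers, scaled by $m^{-4}$. The first round makes one copy for each occurrence of a variable, and the second adds the copies. This requires only that the absolute values of all coefficients sum to less than $m^2$.

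**Step 2: Run the Program.** Apply $m^3$ Damp instructions and one Clear to every register. Then apply Sum with $I=\{0\}$ to write $\lambda_0=u^*/m^2$ into one register.

Suppose that some registers hold $\lambda_tA_0,\dots,\lambda_tA_t$, with $\lambda_t>0$. Since $A_0=1$, each of $A_0,\dots,A_{t+1}$ is a product $FG$. Each factor is a signed sum of at most two of $A_0,\dots,A_t$.

Put $\lambda=m^{-4}\lambda_t$. For all these products at once, form $\lambda(F\pm G)$, $2\lambda(F\pm G)$, and four copies of $\lambda=\lambda A_0$. Since $16\pi(a)-\pi(2a)=24a^2$,
$$\lambda\Big[16\pi\big(\lambda(F+G)\big)-\pi\big(2\lambda(F+G)\big)-16\pi\big(\lambda(F-G)\big)+\pi\big(2\lambda(F-G)\big)\Big]=96\lambda^3FG .$$
So four Mul instructions per product, followed by two rounds of Sum, produce $\lambda_{t+1}A_0,\dots,\lambda_{t+1}A_{t+1}$, where
$$\lambda_{t+1}=96\,m^{-16}\lambda_t^3 .$$
The coefficient sums are $O(\nu)$, which is below $m^2$.

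At the end, some register $u_k$ holds $\lambda_\nu A_\nu$. The recursion gives $\lambda_\nu\ge m^{-10\cdot3^\nu}$. We have used $D=O(\nu^2)$ registers and $Q=\mathrm{poly}(m)$ instructions.

Every ideal pre-activation satisfies $|z|\le m^{-1/2}$. For Damp this follows from (5). For Clear, $|z|\le\sqrt m\,e^{-m}$. For the first Sum, $|z|=u^*/m$. From then on the register vector has Euclidean norm at most $\lambda_0$, since no pair supported on the registers increases that norm. Consequently, each instruction moves $(u_0,v)$ by $O(1/m)$.

**Step 3: Implement the Machine.** Insert $T$ copies of the reset word before each instruction. These leave the registers unchanged.

A zero-label step is the map
$$(u,v)\mapsto\big(u-v^2\sigma(z)x,\ v-v\sigma(z)^2\big).$$
For $\|x\|_2\le1$, it is Lipschitz with an absolute constant on the convex set $\{|v|\le2,\ |z|\le1\}$. An instruction has at most four steps. So by (4), a register error $E$ before an instruction leads to a total error of at most $C(E+\zeta)$ during and after it.

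Choose $T=O(\nu+\log m)$ so that
$$(2C)^{Q+1}\zeta\le\tfrac12m^{-10\cdot3^\nu}.$$
By induction, all errors stay below the right-hand side. In particular, $(u_0,v)$ ends every instruction inside the disc, so (4) applies again. The true $u_k$ therefore ends with sign $\chi$ and magnitude $O(m^{-2})$, while $v=1+O(1/m)$.

Append the example $(e_k/2,1/2)$. By (3), it adds $1/4+O(1/m)$ to $u_k$ if $u_k>0$. Otherwise it does nothing. The whole sequence has polynomial length and is computable in polynomial time. All its steps are $\mathrm{poly}(m)$-bounded.

**Step 4: Proof of (a).** Use the word from Lemma 4.1(a), with $r_0$ so small that its steps have sharpness at most $1+\theta$. By (3), the instructions have sharpness at most $\max(v^2,z^2)+2|vz|=1+O(m^{-1/2})$. The last step has sharpness below $1$.

We prepend a fixed word that brings most initializations into position. Choose $b\ge1$ such that, with probability at least $1-\theta/2$,
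$$0<|u_0|\le b,\qquad|v|\le b,\qquad|u_0+v|\ge1/b .$$

First present $\pm(\kappa e_0,1/\kappa)$, for a small rational $\kappa$. By (3), an active step sends $(u_0,v)$ to $(u_0+v)(1,1)+O(\kappa^2)$ and has sharpness $1+O(\kappa^2)$. One or both examples are active. The result is therefore within $O(\kappa^2)$ of a point $(c,c)$, where $c$ has sign $\varsigma$ and $1/b\le|c|\le4b$.

Next present $j$ copies of $\pm(\kappa'e_0,\kappa')$. On the diagonal, each pair acts by $c\mapsto c+\kappa'^2c(1-c^2)$. For a small rational $\kappa'$, this map is increasing on $[-4b,4b]$ and the steps have sharpness below $1$. Its iterates converge to $\operatorname{sign}c$, uniformly for $1/b\le|c|\le4b$.

Fix $\kappa'$, then $j$, then $\kappa$. By continuity, $(u_0,v)$ ends within $r_0$ of $\varsigma(1,1)$, and the registers are untouched. The register bound in (5) fails with probability $O(\nu^2)e^{-m/2}\le\theta/2$.

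If $\varsigma=1$, Steps 1–3 apply directly. Suppose $\varsigma=-1$. Negating all weights is equivalent to negating all examples. Before the last example this only swaps the order within each pair, which does not affect the analysis. So in both cases $u_k$ has sign $\varsigma\chi$ just before the last example. The last gate is open exactly when $\chi=\varsigma$, and then it moves $u_k$ by $\varsigma/4+O(1/m)$. This proves the stated properties for large $m_0$.

To decide PosSLP, sample the requested digits of $w_0$, compute $\varsigma$, and run the predictor. The sampling takes polynomial time and has negligible error. We recover $\chi$ with probability at least $1/2+\theta/2$, and repetition amplifies this.

**Step 5: Proof of (b).** Use the word from Lemma 4.1(b), with no prefix. Every label but the last is zero. So up to the last example, Steps 1–3 apply to $\sqrt\eta\,w$ for every $\eta$.

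Fix a rational box of values $(\eta,u_0,v)$ on which $\sqrt\eta\,(u_0,v)$ lies in the disc, and which has probability $c_0>0$. For large $m_0$, the register bound in (5) holds with conditional probability at least $0.99$. On that event, the final $|u_k|$ is $\sqrt\eta\,(1/4+O(1/m))$ if $\chi=1$, and $O(m^{-2})$ otherwise. The constants depend only on $\eta_-$ and $\eta_+$.

Set $c=c_0/10$. A predictor with error probability at most $c$ errs with probability at most $1/10$ conditional on the box. Sampling from the box by rejection and running the predictor therefore decides PosSLP with probability above $2/3$. $\square$
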